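\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{An Elementary Convergence Proof for Quantum Feedback Bounds with Smooth Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holtorf, Sch\"afer, Arnold, Rackauckas, and Edelman bound the optimal cost of quantum feedback control by a hierarchy of sum-of-squares programs. For finite-horizon problems with polynomial data and pure initial states, their main theorem states that the bounds converge to the optimal cost if the value function is $\mathcal{C}^{1,2}$ and the control constraints satisfy Putinar's condition. We prove this theorem without invoking Putinar's Positivstellensatz, Whitney's theorem, or the theory of the Hamilton-Jacobi-Bellman equation. The main simplification is that the existence of the sum-of-squares certificates follows from one polynomial identity, applied finitely many times. The proof also closes a gap in the original argument for systems with more than two levels.
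\end{abstract}

\begin{IEEEkeywords}
Quantum Control, Stochastic Optimal Control, Sums of Squares, Positivstellensatz
\end{IEEEkeywords}

\section{Introduction}
Optimal feedback controllers for continuously measured quantum systems can rarely be computed, so a given controller is best judged against a lower bound on the optimal cost. Holtorf et al.~\cite{holtorf} obtain such bounds from a hierarchy of sum-of-squares programs, following an approach from classical control~\cite{lasserre}. For finite-horizon problems with polynomial data and pure initial states, their main theorem asserts convergence to the optimal cost when the value function is $\mathcal{C}^{1,2}$ and the control constraints satisfy Putinar's condition. Their proof, the only one we know, delegates its work to three results: Whitney's theorem~\cite{whitney}, the Hamilton-Jacobi-Bellman (HJB) equation for controlled jump diffusions, and Putinar's Positivstellensatz~\cite{putinar}.

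The last of these is the heart of the matter. We show that it is a special case of the convergence theorem, so every complete proof of the theorem must also prove the Positivstellensatz. The established routes go through convex separation and operator theory~\cite{putinar,cimpric}, maximal quadratic modules and semiorderings~\cite{jacobi,marshall}, P\'olya's theorem and high-degree penalty functions~\cite{schweighofer,averkov}, or separation and the Krein-Milman theorem~\cite{burgdorf}. In this paper, we prove the convergence theorem under its original hypotheses with none of these tools. Beyond the standard construction of the controlled process and calculus, we use only Dynkin's formula and the convergence of Bernstein polynomials on a box.

The key observation is that if $c$ is the supremum of the certifiable lower bounds of a polynomial $f$, then the equation $f=c$ can be added to the constraints without making $-1$ certifiable. Adding such an equation for $f$, and then one for each coordinate, singles out a feasible point at which $f$ equals $c$. The observation rests on one identity, adapted from a step in Marshall's proof~\cite[Thm.~5.4.4]{marshall}. Our variant makes the rest of that proof unnecessary, and we are not aware of an earlier argument along these lines. The HJB inequality then comes from a finite cover of the state space. The final step, which approximates the value function and shifts it to a strict subsolution, is that of~\cite{holtorf}. We add to it a correction term, because beyond qubits the state constraint used in the hierarchy also admits matrices that are not quantum states.

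Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:problem} states the control problem and its assumptions. Section~\ref{sec:proof} contains the proof. Section~\ref{sec:extensions} records two variants, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes.

\section{Notation}\label{sec:notation}
\textbf{Linear algebra \& analysis} -- Let $D$ be the affine space of Hermitian $n\times n$ matrices of unit trace, with the Frobenius distance. Its coordinates are $\rho_{ii}$ for $i<n$ and the real and imaginary parts of $\rho_{ij}$ for $i<j$. We distinguish the compact sets
\begin{align*}
 P=\{\rho\in D:\rho^2=\rho\}\ \subseteq\ B=\{\rho\in D:\tr\rho^2=1\}.
\end{align*}
The manifold $P$ consists of the pure states, and $P=B$ for $n=2$. Near $P$, the largest eigenvalue of $\rho\in D$ is simple, so its eigenprojector $\pi(\rho)\in P$ depends smoothly on $\rho$.

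We write $v\in\mathcal{C}^{1,2}([0,T]\times P)$ if $v$, $\partial_t v$, and the first two derivatives of $v$ along $P$ exist and are continuous. Differentiability in Whitney's sense, as assumed in~\cite{holtorf}, implies this. We identify such a $v$ with its $\mathcal{C}^{1,2}$ extension $\chi(\rho)v(t,\pi(\rho))$ to $[0,T]\times D$, where $\chi$ is a smooth cutoff that equals one on $P$ and is supported near $P$.

\textbf{Algebraic geometry} -- Let $x=(x_1,\dots,x_k)$. A \emph{quadratic module} is a set $Q\subseteq\R[x]$ that contains $1$ and is closed under addition and under multiplication by squares. It is \emph{proper} if $-1\notin Q$, or equivalently if it contains no negative constant. It is \emph{Archimedean} if for every $f\in\R[x]$ there is $M>0$ with $M\pm f\in Q$. For $\mathcal{S}=\{g_1,\dots,g_r\}$ and $g_0=1$, the set $Q_d[\mathcal{S}]$ consists of all $\sum_{i=0}^r s_ig_i$ with sums of squares $s_i$ and $\deg s_ig_i\le d$. The union $Q[\mathcal{S}]=\bigcup_d Q_d[\mathcal{S}]$ is a quadratic module.

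\section{The quantum control problem}\label{sec:problem}
As in~\cite{holtorf}, the Hamiltonian $H(u)$ is affine in a drive $u\in U\subset\R^K$. The system is monitored through operators $\sigma_l$, by homodyne detection for $l\in\mathrm{HD}$ and by photon counting for $l\in\mathrm{PC}$. Its conditional state obeys
\begin{multline}
 \dd\rho_t=\tilde{\mathcal{L}}(u_t)\rho_t\,\dd t+\sum_{l\in\mathrm{HD}}\mathcal{G}_l\rho_t\,\dd W^l_t\\
 +\sum_{l\in\mathrm{PC}}\big(h_l(\rho_{t-})-\rho_{t-}\big)\,\dd N^l_t. \tag{QFE}\label{eq:QFE}
\end{multline}
Here the $W^l$ are independent Wiener processes, the counter $N^l$ has rate $\lambda_l(\rho)=\tr(\sigma_l\rho\sigma_l^*)$, and
\begin{align*}
 h_l(\rho)&=\sigma_l\rho\sigma_l^*/\lambda_l(\rho),\\
 \mathcal{G}_l\rho&=\sigma_l\rho+\rho\sigma_l^*-\tr(\sigma_l\rho+\rho\sigma_l^*)\rho,\\
 \tilde{\mathcal{L}}(u)\rho&=-i[H(u),\rho]-\tfrac12\sum_l(\sigma_l^*\sigma_l\rho+\rho\sigma_l^*\sigma_l)\\
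 &\qquad+\sum_{l\in\mathrm{HD}}\sigma_l\rho\sigma_l^*+\sum_{l\in\mathrm{PC}}\lambda_l(\rho)\rho.
\end{align*}

We give \eqref{eq:QFE} its standard meaning under feedback~\cite{holevo,gregoratti}. Under a reference law with expectation $\E_0$, the measurement records $Y^l$ are independent standard Wiener processes ($l\in\mathrm{HD}$) and unit-rate Poisson processes ($l\in\mathrm{PC}$). A \emph{controller} $\mathbf{u}=(u_s)$ is a $U$-valued predictable functional of the record. It determines a propagator with $\Phi_0=I$ through the linear equation
\begin{align*}
 \dd\Phi_s=\Big(\Gamma_s\,\dd s+\sum_{l\in\mathrm{HD}}\sigma_l\,\dd Y_s^l+\sum_{l\in\mathrm{PC}}(\sigma_l-I)\,\dd Y^l_s\Big)\Phi_{s-},
\end{align*}
where $\Gamma_s=-iH(u_s)-\frac12\sum_l\sigma_l^*\sigma_l+\frac12|\mathrm{PC}|\,I$. For bounded $U$, we have $\sup_{s\le T}\E_0\|\Phi_s\|^2<\infty$. Given $\rho\in P$, the process $Z_s=\tr(\Phi_s\rho\Phi_s^*)$ is a martingale of mean one. It is the density process of the physical law, whose expectation we denote by $\E$. Under that law, $\rho_s=\Phi_s\rho\Phi_s^*/Z_s$ solves \eqref{eq:QFE}. In particular, $\rho_s$ stays in $P$.

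For a horizon $T>0$, the cost-to-go of a controller and the value function are
\begin{align*}
 J_{\mathbf{u}}(t,\rho)&=\E\Big[\int_0^{T-t}\ell(\rho_s,u_s)\,\dd s+m(\rho_{T-t})\Big],\\
 V(t,\rho)&=\inf_{\mathbf{u}}J_{\mathbf{u}}(t,\rho),\qquad (t,\rho)\in[0,T]\times P.
\end{align*}
The optimal cost $J^*$ is the infimum of the expected cost over $[0,T]$ when $\rho_0\sim\nu_0$ and the controller may depend measurably on $\rho_0$. We adopt the standing assumptions of~\cite{holtorf}.

\begin{assumption}\label{a:first}
The initial state is pure: $\operatorname{supp}\nu_0\subseteq P$.
\end{assumption}
\begin{assumption}
The set $U$ is nonempty and compact, and it is defined by the inequalities $g(u)\ge0$ for $g$ in a finite set $\mathcal{U}\subset\R[u]$.
\end{assumption}
\begin{assumption}
Both $\ell$ and $m$ are polynomial.
\end{assumption}
\begin{assumption}\label{a:last}
For $l\in\mathrm{PC}$, we have $\sigma_l\neq0$, and $h_l$ extends to an affine map $D\to D$, again denoted by $h_l$.
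\end{assumption}

The states with $\lambda_l>0$ are dense in $P$, so $h_l(P)\subseteq P$ by continuity. The generator
\begin{multline*}
 \A v=\partial_tv+\langle\tilde{\mathcal{L}}(u)\rho,\nabla v\rangle+\tfrac12\sum_{l\in\mathrm{HD}}\langle\mathcal{G}_l\rho,\nabla^2v\,\mathcal{G}_l\rho\rangle\\
 +\sum_{l\in\mathrm{PC}}\lambda_l(\rho)\big(v(t,h_l(\rho))-v(t,\rho)\big)
\end{multline*}
is built from polynomials and therefore maps $\R[t,\rho]$ into $\R[t,\rho,u]$. For $v\in\mathcal{C}^{1,2}$, $\rho\in P$, and $0\le t\le t+\tau\le T$, Dynkin's formula reads
\begin{align}
 \E\,v(t+\tau,\rho_\tau)-v(t,\rho)=\E\!\int_0^\tau\!\A v(t+s,\rho_s,u_s)\,\dd s.\label{eq:dynkin}
\end{align}
For a constant drive $u$ and $t<T$, right continuity of the paths then gives
\begin{align}
 \A v(t,\rho,u)=\lim_{\tau\downarrow0}\frac{\E\,v(t+\tau,\rho_\tau)-v(t,\rho)}{\tau}.\label{eq:limit}
\end{align}

\section{An elementary convergence proof}\label{sec:proof}
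Let $\mathcal{T}=\{t,T-t\}$ and $\mathcal{B}=\{\pm(1-\tr\rho^2)\}$. The bounds of~\cite{holtorf} are
\begin{align*}
 J_d^*=\sup_{w\in\R[t,\rho],\ \deg w\le d}\quad&\int w(0,\cdot)\,\dd\nu_0 \tag{sosHJB$_d$}\label{sos}\\
 \text{s.t.}\quad&\A w+\ell\in Q_{d+2}[\mathcal{T}\cup\mathcal{B}\cup\mathcal{U}],\\
 &m-w(T,\cdot)\in Q_d[\mathcal{B}],
\end{align*}
with $\sup\emptyset=-\infty$. We begin with the existence of such certificates.

\begin{definition}[Putinar's condition~\cite{putinar}]
A finite set $\mathcal{S}\subset\R[x]$ satisfies Putinar's condition if $R-\sum_ix_i^2\in Q[\mathcal{S}]$ for some $R>0$.
\end{definition}

The first lemma is standard; see, e.g.,~\cite[Lemma~6]{averkov}.

\begin{lemma}\label{lem:arch}
If $\mathcal{S}$ satisfies Putinar's condition, then $Q=Q[\mathcal{S}]$ is Archimedean.
\end{lemma}
\begin{proof}
We have $R-x_i^2\in Q$ and
\begin{align*}
 R^{j+1}-(x_ia)^2=R\,(R^j-a^2)+a^2(R-x_i^2).
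\end{align*}
By induction, $R^j-a^2\in Q$ for every monomial $a$ of degree $j$. Adding $(1\pm a)^2$ gives $R^j+1\pm2a\in Q$. Now take nonnegative linear combinations.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:key}
Let $Q$ be a proper Archimedean quadratic module and $f\in\R[x]$. Then $c=\sup\{r\in\R:f-r\in Q\}$ is finite, and $Q+(f-c)\R[x]$ is again a proper Archimedean quadratic module.
\end{lemma}
\begin{proof}
If $M_0\pm f\in Q$, then $|c|\le M_0$ because $Q$ is proper. Put $a=f-c$, so that $a+\delta^2\in Q$ for all $\delta>0$. Only properness of $Q+a\R[x]$ needs proof. Suppose that $-1=q+za$ with $q\in Q$ and $z\in\R[x]$. Choose $M>0$ with $b=M-z^2a-2-2z^2\in Q$. Expanding shows that
\begin{multline}
 a-2\delta+M\delta^2=(1+\delta z)^2(a+\delta^2)+2\delta q\\
 +\delta^2\big(b+(1-\delta z)^2+2(1-\delta^2)z^2\big).\label{eq:key}
\end{multline}
For $0<\delta\le1$, every term on the right lies in $Q$. Hence $f-(c+2\delta-M\delta^2)\in Q$, which for small $\delta$ contradicts the definition of $c$.
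\end{proof}

\begin{corollary}[Putinar's Positivstellensatz]\label{cor:cert}
Let $\mathcal{S}$ satisfy Putinar's condition. If $f\in\R[x]$ is positive on $S=\{y\in\R^k:g(y)\ge0\ \forall g\in\mathcal{S}\}$, then $f\in Q[\mathcal{S}]$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:arch}, $Q=Q[\mathcal{S}]$ is Archimedean. If it is not proper, then $f=(M+f)-M\in Q$ for large $M$. Otherwise, apply Lemma~\ref{lem:key} to $f,x_1,\dots,x_k$ in turn, enlarging the module each time. This yields a proper quadratic module $Q'\supseteq Q$ that contains all multiples of
\begin{align*}
 f-c,\quad x_1-y_1,\quad\dots,\quad x_k-y_k,
\end{align*}
where $y\in\R^k$ and $c=\sup\{r:f-r\in Q\}$. Every $g\in Q'$ differs from the constant $g(y)$ by a sum of such multiples. So $g(y)\in Q'$, and therefore $g(y)\ge0$. Taking $g\in\mathcal{S}$ gives $y\in S$. Taking $g=c-f$ then gives $c\ge f(y)>0$, and thus $f\in Q$.
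\end{proof}

From dynamic programming we need only two inequalities. A covering argument of a familiar kind (cf.~\cite{bouchard}) yields both.

\begin{lemma}\label{lem:bellman}
If $V\in\mathcal{C}^{1,2}([0,T]\times P)$, then $J^*\le\int V(0,\cdot)\,\dd\nu_0$, and $\A V+\ell\ge0$ on $[0,T]\times P\times U$.
\end{lemma}
\begin{proof}
Under the reference law, $J_{\mathbf{u}}(t,\rho)$ is an integral of the terms $Z_s\ell(\rho_s,u_s)$ and $Z_{T-t}m(\rho_{T-t})$, read as zero where $Z$ vanishes. Since $\Phi$ does not depend on $\rho$, these terms are continuous in $\rho$ and bounded by a constant times $\|\Phi\|^2$. So $J_{\mathbf{u}}(t,\cdot)$ is continuous by dominated convergence.

Fix $t'\in[0,T]$ and $\epsilon>0$. The open sets $\{J_{\mathbf{u}}(t',\cdot)<V(t',\cdot)+\epsilon\}$ cover $P$, so finitely many of them do. Selecting the first of these that contains the current state is a measurable rule whose cost-to-go is below $V(t',\cdot)+\epsilon$. Taking $t'=0$ and $\epsilon\downarrow0$ proves the first claim.

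For the second, start from $(t,\rho)$ with $t<T$ and hold the drive at $u\in U$ for a time $\tau$. Then run the controller selected for $t'=t+\tau$ on the subsequent increments of the record. Under the reference law these increments are independent of the past, and $\Phi$ factors into the propagators of the two periods. Conditioning on the first period therefore gives
\begin{align*}
 V(t,\rho)\le\E\Big[\int_0^\tau\ell(\rho_s,u)\,\dd s+V(t+\tau,\rho_\tau)\Big]+\epsilon.
\end{align*}
Let $\epsilon\downarrow0$, divide by $\tau$, and use \eqref{eq:limit}. Continuity covers $t=T$.
\end{proof}

Lemma~\ref{lem:bellman} concerns $P$, whereas \eqref{sos} requires nonnegativity on $B$. The two sets are identified in~\cite{holtorf}, but they differ for $n\ge3$ (Section~\ref{sec:qutrit}). We pass from one to the other with a Lyapunov-type estimate for
\begin{align*}
 p(\rho)=\tr\big((\rho^2-\rho)^2\big)\ge0,
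\end{align*}
whose zero set in $D$ is $P$. For a qubit, this lemma can be skipped and $\kappa=0$ taken below.

\begin{lemma}\label{lem:penalty}
There is $C\ge0$ such that $\A p\le Cp$ on $B\times U$.
\end{lemma}
\begin{proof}
We have $p=\sum f^2$, where $f$ runs over the real and imaginary parts of the entries of $\rho^2-\rho$. By the product rule,
\begin{align*}
 \A(f^2)=2f\A f+\!\sum_{l\in\mathrm{HD}}\!\langle\mathcal{G}_l\rho,\nabla f\rangle^2+\!\sum_{l\in\mathrm{PC}}\!\lambda_l\,(f\circ h_l-f)^2.
\end{align*}
On $P\times U$, the functions $f$ and $f\circ h_l$ vanish, and so do $\A f$ and $\A(f^2)$ by \eqref{eq:limit}. Hence each $\langle\mathcal{G}_l\rho,\nabla f\rangle$ vanishes there too. Every term on the right thus has two polynomial factors that vanish on $P\times U$, so $\A p=O(\dist(\rho,P)^2)$ uniformly on $B\times U$.

Near $P$, the map $\pi$ rounds each eigenvalue $\mu$ of $\rho$ to the nearer of $0$ and $1$. This moves it by at most $2|\mu^2-\mu|$, so $\dist(\rho,P)^2\le4p$. On the rest of $B$, $p$ is bounded away from zero.
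\end{proof}

We can now prove~\cite[Thm.~1]{holtorf}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:first}--\ref{a:last} hold. Suppose that $V\in\mathcal{C}^{1,2}([0,T]\times P)$ and that $\mathcal{U}$ satisfies Putinar's condition. Then $J_d^*\uparrow J^*$.
\end{theorem}
\begin{proof}
The feasible sets of \eqref{sos} grow with $d$. A feasible $w$ satisfies $\A w+\ell\ge0$ and $w(T,\cdot)\le m$ along every trajectory. By \eqref{eq:dynkin}, $w(0,\cdot)\le J_{\mathbf{u}}(0,\cdot)$ on $P$ for every controller. Thus $J_d^*\le J_{d+1}^*\le J^*$.

For the converse, fix $\epsilon>0$. On a box $[0,T]\times X$ with $X\supseteq P$, the Bernstein polynomials of $V$ converge uniformly to $V$ together with the derivatives $\partial_t$, $\nabla$, and $\nabla^2$. Indeed, each such derivative is, up to a factor tending to one, a binomial average of the corresponding difference quotients of $V$ (cf.~\cite{kingsley}). So some polynomial $w$ satisfies $|w-V|<\epsilon$ and $|\A w-\A V|<\epsilon$ on $[0,T]\times P\times U$. For $\kappa\ge0$, put
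\begin{align*}
 v=w-\epsilon(1+T-t)-\kappa\,\theta(t)\,p,
\end{align*}
where $\theta(t)=(1+T-t)^j$ for an integer $j\ge(C+1)(1+T)$. On $[0,T]$ we have $\theta\ge1$ and $\theta'\le-(C+1)\theta$, so $\A(\theta p)\le-p$ by Lemma~\ref{lem:penalty}. Hence, on $[0,T]\times B\times U$,
\begin{align*}
 \A v+\ell&\ge(\A w+\ell+\epsilon)+\kappa p,\\
 m-v(T,\cdot)&=(m-w(T,\cdot)+\epsilon)+\kappa p.
\end{align*}
Both expressions in parentheses are positive where $p=0$, by Lemma~\ref{lem:bellman} and $V(T,\cdot)=m$. On the compact set where either is nonpositive, $p$ is therefore bounded away from zero. So for large $\kappa$ both left-hand sides are positive throughout.

The set $\mathcal{B}$ satisfies Putinar's condition, because $\tr\rho^2$ is the sum of the squared coordinates of $\rho$ and further squares. So does $\mathcal{T}$, because
\begin{align*}
 T^2-t^2=(T-t)^2+\tfrac2T\big((T-t)^2\,t+t^2\,(T-t)\big).
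\end{align*}
Adding the certificates shows the same for $\mathcal{T}\cup\mathcal{B}\cup\mathcal{U}$. By Corollary~\ref{cor:cert}, $v$ is feasible for all large $d$. Since $p$ vanishes on $\operatorname{supp}\nu_0$, Lemma~\ref{lem:bellman} gives, for these $d$,
\begin{equation*}
 J_d^*\ge\int v(0,\cdot)\,\dd\nu_0\ge J^*-(T+2)\epsilon.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
The closest precedent for Corollary~\ref{cor:cert} is Marshall's proof of Jacobi's representation theorem~\cite[Thm.~5.4.4]{marshall}. It passes to a maximal proper quadratic module, shows that suprema like $c$ define a ring homomorphism there, and deduces $sf-1\in Q$ for a sum of squares $s$. An identity similar to \eqref{eq:key} then removes $s$ by iteration. In \eqref{eq:key}, the multiplier $z$ is an arbitrary polynomial. This allows a whole ideal to be adjoined, so the identity itself produces the point $y$, and neither maximal modules nor the homomorphism argument are needed. Our proof gives no degree bounds; for recent sharp ones, see~\cite{zhao,blomenhofer}.
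\end{remark}

\section{Extensions}\label{sec:extensions}
\subsection{Other state constraints}
The proof uses only two properties of $\mathcal{B}$: its elements are nonnegative on $P$, and it satisfies Putinar's condition, so that it describes a compact set. Theorem~\ref{thm:main} therefore holds, under the same hypotheses, for every finite $\mathcal{B}$ with these properties. One example is the single inequality $\tr\rho^2\le1$.

\subsection{Other classes of controllers}
The work~\cite{holtorf} asks controllers to be non-anticipative without fixing a probabilistic setup. Our setup enters the proof only through the invariance of $P$, Dynkin's formula, and the two inequalities of Lemma~\ref{lem:bellman}. The original proof relies on the same facts, and ours applies to any formulation in which they hold.

\section{Examples}\label{sec:examples}
\subsection{A static qubit}
This example shows that Theorem~\ref{thm:main} contains the Positivstellensatz. Let $\mathcal{U}$ be any finite set that satisfies Putinar's condition and describes a nonempty set $U$, and let $f\in\R[u]$ be positive on $U$. Take $n=2$, $H=0$, no measurements, $\ell=f$, $m=0$, and a fixed initial state $\rho$. Then $\A=\partial_t$, and $V=(T-t)\min_Uf$ is smooth.

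Since $J^*>0$, the theorem provides a feasible $w$ with $w(0,\rho)>0\ge w(T,\rho)$. Hence $\partial_tw(t_0,\rho)<0$ for some $t_0\in[0,T]$. Substituting $(t_0,\rho)$ into the certificate for $\partial_tw+f$ shows that $f$ minus a positive constant lies in $Q[\mathcal{U}]$. Thus $f\in Q[\mathcal{U}]$.

\subsection{A qutrit}\label{sec:qutrit}
This example shows why $P$ and $B$ must be kept apart. The matrix $\rho=\operatorname{diag}(\frac23,\frac23,-\frac13)$ lies in $B$ but is not a state. Let $\sigma_1=\operatorname{diag}(0,0,1)$, which satisfies Assumption~\ref{a:last}. Under photon counting, the rate at $\rho$ would be $\lambda_1(\rho)=-\frac13$. Under homodyne detection, $\tr\rho_t^2$ has diffusion coefficient $2\tr(\rho\,\mathcal{G}_1\rho)=\frac{16}{9}$ at $\rho$, so $B$ is not invariant. Dynamic programming therefore does not supply the inequality $\A V+\ell\ge0$ on all of $B$ that is used in~\cite{holtorf}. For this reason we have read the hypotheses of~\cite{holtorf} on $\nu_0$ and $V$ as referring to the pure states, as they are described there, while leaving \eqref{sos} unchanged.

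\section{Conclusion}\label{sec:conclusion}
We have proved that the bounds of~\cite{holtorf} converge in every finite dimension under the original assumptions, which include a $\mathcal{C}^{1,2}$ value function and Putinar's condition on the controls. The theorem contains Putinar's Positivstellensatz, and that part reduces to the identity \eqref{eq:key}. The rest requires a finite cover, polynomial approximation on a box, and, beyond qubits, one penalty term.

\begin{thebibliography}{99}
\scriptsize
\bibitem{holtorf} F.~Holtorf, F.~Sch\"afer, J.~Arnold, C.~Rackauckas, and A.~Edelman, ``Performance bounds for quantum feedback control,'' arXiv:2304.03366, 2023.
\bibitem{lasserre} J.~B. Lasserre, D.~Henrion, C.~Prieur, and E.~Tr\'elat, ``Nonlinear optimal control via occupation measures and LMI-relaxations,'' \emph{SIAM J. Control Optim.} 47 (2008), pp.~1643--1666.
\bibitem{whitney} H.~Whitney, ``Analytic extensions of differentiable functions defined in closed sets,'' \emph{Trans. Amer. Math. Soc.} 36 (1934), pp.~63--89.
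\bibitem{putinar} M.~Putinar, ``Positive polynomials on compact semi-algebraic sets,'' \emph{Indiana Univ. Math. J.} 42 (1993), pp.~969--984.
\bibitem{cimpric} J.~Cimpri\v{c}, ``A representation theorem for Archimedean quadratic modules on $*$-rings,'' arXiv:0807.5020, 2008.
\bibitem{jacobi} T.~Jacobi, ``A representation theorem for certain partially ordered commutative rings,'' \emph{Math. Z.} 237 (2001), pp.~259--273.
\bibitem{marshall} M.~Marshall, \emph{Positive Polynomials and Sums of Squares}. Math. Surveys Monogr. 146, Amer. Math. Soc., 2008.
\bibitem{schweighofer} M.~Schweighofer, ``Optimization of polynomials on compact semialgebraic sets,'' \emph{SIAM J. Optim.} 15 (2005), pp.~805--825.
\bibitem{averkov} G.~Averkov, ``Constructive proofs of some Positivstellens\"atze for compact semialgebraic subsets of $\R^d$,'' arXiv:1201.4066, 2012.
\bibitem{burgdorf} S.~Burgdorf, C.~Scheiderer, and M.~Schweighofer, ``Pure states, nonnegative polynomials and sums of squares,'' \emph{Comment. Math. Helv.} 87 (2012), pp.~113--140.
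\bibitem{holevo} A.~Barchielli and A.~S. Holevo, ``Constructing quantum measurement processes via classical stochastic calculus,'' \emph{Stochastic Process. Appl.} 58 (1995), pp.~293--317.
\bibitem{gregoratti} A.~Barchielli and M.~Gregoratti, ``Quantum measurements in continuous time, non-Markovian evolutions and feedback,'' arXiv:1111.6840, 2011.
\bibitem{bouchard} B.~Bouchard and N.~Touzi, ``Weak dynamic programming principle for viscosity solutions,'' \emph{SIAM J. Control Optim.} 49 (2011), pp.~948--962.
\bibitem{kingsley} E.~H. Kingsley, ``Bernstein polynomials for functions of two variables of class $C^{(k)}$,'' \emph{Proc. Amer. Math. Soc.} 2 (1951), pp.~64--71.
\bibitem{zhao} Y.~Zhao and T.~Gan, ``Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares,'' arXiv:2610.26976, 2026.
\bibitem{blomenhofer} A.~Taveira Blomenhofer et al., ``Optimal degree bounds for sum-of-squares representations,'' arXiv:2610.24638, 2026.
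\end{thebibliography}

\end{document}
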